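# Hardness of Improper One-Sided Learning of Conjunctions From Parities With Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-sided learner must find a rule that fires reasonably often and almost never fires on a negative example. Durgin and Juba showed that an efficient improper learner of this kind for conjunctions would distinguish random CSPs from perfectly satisfiable ones. We show that such a learner would also solve problems in which a constant fraction of the constraints, arbitrarily close to one half, is corrupted. For every constant noise rate below $1/2$, it would solve standard learning parity with noise (LPN) in dimension $m$ in time $2^{m^{1-\Omega(1)}}$. For small constant noise rates the time becomes $2^{\tilde O(m^{2/3})}$. The learner would also detect noisy $k$-XOR under every distribution of constraints, and learn $k$-sparse noisy parities, in polynomial time with an exponent independent of $k$. The same conclusions follow from a polynomial-time PAC learner for DNF. To our knowledge, neither learning problem was previously known to be hard under standard LPN.

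**Keywords:** Abductive Learning, Reliable Learning, Improper Learning, DNF, Learning Parity With Noise

## 1. Introduction

Three models ask a learner to avoid false positives while covering a good share of the data:

(i) *heuristic learning* (Pitt and Valiant, 1988), which measures success by the rate of true positives;

(ii) *positive-reliable learning* (Kalai et al., 2012), which measures it by the rate of false negatives;

(iii) *learning to abduce* (Juba, 2016), which asks for a sufficiently probable condition under which the label is almost always true.

Durgin and Juba (2019) discuss the equivalence of these models. We work with the third, and we allow the learner to be improper: it may output any efficiently evaluable rule.

The central case is that of conjunctions. Bshouty and Burroughs (2005) observed that a one-sided learner for conjunctions yields a PAC learner for DNF. Daniely and Shalev-Shwartz (2016) proved DNF hard to learn under an assumption about refuting random $k$-SAT. Durgin and Juba gave a direct reduction to abducing conjunctions from weak refutation of any predicate falsified by a constant string, and asked whether the class of underlying problems could be enlarged.

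Since then, hardness of DNF, and hence of abduction, has been obtained from several other assumptions. Daniely and Vardi (2021) use local pseudorandom generators with polynomial stretch. Applebaum et al. (2025) use sparse LPN. They compress the noise vector into a short seed, which calls for a polynomially small noise rate. Most recently, Vardi (2026) used the assumption that learning with errors (LWE) in dimension $m$ has no $2^{O(m^\beta)}$-time distinguisher for some $\beta>1/2$. His reduction relies on LWE errors being small in magnitude, so that decryption never fails.

Thus, in these reductions, errors are absent, very rare, or removable by rounding. This leaves out the canonical hard problem of noise-tolerant learning, in which each label of a parity is flipped with constant probability. Noisy parities do give hardness of *agnostically* learning conjunctions, because a parity correlates with a conjunction (see Feldman, 2012). A one-sided learner, however, needs a conjunction with no false positives, and a correlation does not supply one.

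**Our results.** Suppose that conjunctions can be abduced, or DNF can be PAC-learned, in polynomial time. We prove that for every constant noise rate $\eta<1/2$ there are constants $\delta>0$ and $c$ for which the following hold.

- LPN in dimension $m$ can be solved in time $2^{O(m^{1-\delta})}$. If $\eta$ is below a positive constant depending only on the learner, the time is $2^{\tilde O(m^{2/3})}$. The algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$, and we know of none that saves a fixed power of $m$ in the exponent.
- For every $k$, noisy $k$-XOR on $n$ variables can be detected with $O_k(n^c)$ time and constraints, whatever the distribution of the constraints. For uniform constraints, spectral methods use about $n^{k/2}$ of them (Allen et al., 2015), and polynomial-time sum-of-squares refutation essentially cannot use fewer (Kothari et al., 2017).
- For every $k$, noisy parities of $k$ out of $n$ variables can be learned in time $O_k(n^c)$. The exponents of known algorithms grow linearly in $k$ (e.g., Valiant, 2015). Feldman et al. (2009) reduced uniform-distribution DNF learning to noisy parities. Ours is a reduction in the opposite direction, to distribution-free DNF learning.
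- Circuits of size $2^{O(m^{1-\delta})}$ can distinguish nearly satisfiable linear systems from systems with random right-hand sides. Here both the left-hand sides and the errors are chosen by an adversary.

Hardness of any one of these four problems therefore suffices for hardness of one-sided learning. Like the algorithm of Blum et al., our LPN algorithm uses subexponentially many samples. We know of no implication in either direction between our assumptions and those of Durgin and Juba or Vardi.

**Technical overview.** Consider a parity of $k$ bits. A conjunction can check its value if the example contains a correct guess for those bits. Checking $R$ equations in this way lowers the probability that the conjunction fires by about $2^{-kR}$, but separates noisy labels from random ones by a factor of only $2^{O(R)}$. The learner's sample size may be any polynomial in the inverse firing probability, so it will see false positives. We need a test whose cost per equation is an arbitrarily small fraction of a bit.

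We write each parity as an integer sum and stack $b$ sums, with independent secrets, as the binary places of one integer. Each noisy label is shifted by the carry from the places below it. In the absence of errors, the integer is then divisible by $2^b$, which for random labels happens with probability $2^{-b}$. Only the final quotient must be guessed, and its length does not depend on $b$. To lower the error rate, each place holds an integer polynomial congruent modulo 2 to the majority of several parities. Finally, we check many such integers together by asking that a sum of squares vanish. This sum splits into a few terms, each of which a conjunction can compare with a guessed value.

Two ingredients have precedents. Passing from LPN modulo 2 to LPN modulo $2^b$ one bit at a time is an idea of Liu et al. (2024). Checking an exact sum by guessing carries and expanding a squared norm is used by Abboud et al. (2014), and descends from Behrend (1946) and Chandra et al. (1983). We combine these with the majority polynomial to obtain a one-sided test that tolerates any constant noise rate.

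## 2. Preliminaries

Logarithms are binary, and $\tilde O(f)$ means $f\cdot(\log f)^{O(1)}$. We let algorithms toss biased coins and sample uniformly from finite sets exactly. Implementing these operations with fair bits adds negligible error.

### 2.1. Abductive Learning Problem

**Definition 1** *An algorithm* abduces conjunctions *if it does the following. It receives $\mu,\epsilon,\delta>0$ and independent examples $(z,\ell)\in\{0,1\}^N\times\{0,1\}$. It is promised that some conjunction $h^*$ satisfies $\Pr[h^*(z)=1]\ge\mu$ and $\Pr[h^*(z)=1,\ell=0]=0$. With probability at least $1-\delta$, it outputs a hypothesis $h$ such that*

(i) $\Pr[\ell=1\mid h(z)=1]\ge 1-\epsilon$, *and*

(ii) $\Pr[h(z)=1]\ge 1/T$,

*where $T$ also bounds the running time and the time to evaluate $h$. It is* efficient *if $T$ is polynomial in $N,1/\mu,1/\epsilon,1/\delta$.*

This is the improper form of Juba's task, with the label serving as a query attribute outside the alphabet of the explanation.

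### 2.2. Noisy Parity Problems

In the next definition, a *planted oracle* returns independent samples whose labels are flipped independently with probability $\eta$. The corresponding *null oracle* replaces every label by a fresh fair bit.

**Definition 2 (Noisy parity problems)**

(i) *In* LPN, *the secret is $s\in\mathbb F_2^m$, and a sample is a uniform $a\in\mathbb F_2^m$ with a noisy label for $\langle a,s\rangle$. The task is to recover $s$.*

(ii) *In* noisy $k$-XOR, *the secret is $x\in\{0,1\}^n$. A sample is a tuple $p\in[n]^k$, drawn from an arbitrary unknown distribution, with a noisy label for $x[p_1]\oplus\dots\oplus x[p_k]$. The task is to tell the planted oracle from the null oracle.*

(iii) *The* $k$-sparse parity *problem is LPN in dimension $n$ with a secret of Hamming weight $k$.*

*In each case we require success probability $3/4$ for every secret.*

**Definition 3 (Strong refutation)** *A randomized circuit* $\eta$-refutes semirandom systems *of $Z$ linear equations in $m$ unknowns over $\mathbb F_2$ if:*

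(i) *it accepts, with probability at least $1-1/m$, every system for which some assignment violates at most an $\eta$ fraction of the equations;*

(ii) *for every choice of left-hand sides, it rejects with probability at least $1-1/m$ over its coins and uniformly random right-hand sides.*

**Assumption 4 (Constant-Noise Parity Hardness)** *For some constant $\eta<1/2$, at least one of the following holds.*

(i) *There is no $\delta>0$ such that LPN is solvable in time $2^{O(m^{1-\delta})}$.*

(ii) *There is no $c$ such that, for every $k$, noisy $k$-XOR is solvable in time $O_k(n^c)$.*

(iii) *There is no $c$ such that, for every $k$, the $k$-sparse parity problem is solvable in time $O_k(n^c)$.*

(iv) *There are no $\delta>0$ and $Z=Z(m)$ such that circuits of size $2^{O(m^{1-\delta})}$, counting inputs, $\eta$-refute semirandom systems of $Z$ equations.*

We put all of these problems in one form. For a tuple of *pointers* $p\in[n]^k$ and a *table* $x\in\{0,1\}^n$, define the integer

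$$\sigma(p,x)=\sum_{i=1}^k x[p_i].$$

One argument is the secret. The other is *visible* and is drawn afresh for each sample. The noiseless label is $\sigma(p,x)\bmod 2$. Noisy $k$-XOR has a *hidden table*, and the sparse parity problem has *hidden pointers*.

LPN also has a hidden-pointer form, for any $k\le m$. Pad $a$ and $s$ with zeros and cut each into $k$ blocks of length $\lceil m/k\rceil$. Set

$$n=k2^{\lceil m/k\rceil},\qquad x[(i,v)]=\langle a^{(i)},v\rangle\bmod 2,\qquad p_i=(i,s^{(i)}). \tag{1}$$

Then $x$ is computable from $a$, and $\sigma(p,x)\equiv\langle a,s\rangle\pmod 2$. Vardi (2026) uses the same tabulation for LWE.

### 2.3. Scattering and Explainability

We use distributional versions of two notions from Daniely et al. (2014) and Durgin and Juba (2019).

**Definition 5** *Consider a distribution on pairs $(z,\ell)$ in which $\ell$ is a fair bit. It is* $\mu$-explainable *if it satisfies the promise of Definition 1. It is* scattered *if $\ell$ is independent of $z$.*

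That a learner separates these cases is a standard observation (see also Vadhan, 2017). The grouping of examples in the DNF case follows Daniely and Shalev-Shwartz (2016).

**Lemma 6** *Suppose conjunctions can be abduced efficiently, or DNF can be PAC-learned in polynomial time. Then there are an integer $C\ge1$ and an algorithm $\mathcal T$ with the following properties for all large $\lambda$. Given examples over $2^\lambda$ attributes, $\mathcal T$ runs in time at most $2^{C\lambda}$. It accepts each $2^{-\lambda}$-explainable distribution with probability at least $0.9$, and each scattered distribution with probability at most $0.1$.*

**Proof** We stop the learner, or an evaluation of its hypothesis, if it exceeds its time bound, and use the value 0 instead.

Run an abductive learner with $\mu=2^{-\lambda}$, $\epsilon=1/4$ and $\delta=1/20$, so that $T=2^{O(\lambda)}$. In the explainable case, with probability at least $0.95$ its output satisfies

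$$\mathbb E[h(z)(2\ell-1)]\ge \frac1{2T}.$$

In the scattered case this expectation is zero for every $h$. An estimate from $O(T^2)$ fresh examples separates the cases with probability $0.95$.

Given a DNF learner, form a new example by choosing a fair bit $\ell$ and concatenating $2^{2\lambda}$ independent examples with label $\ell$. These are obtained by rejection sampling, which can be cut off after $2^{O(\lambda)}$ steps with total failure probability $o(1)$.

In the explainable case, consider the OR of the copies of $h^*$ on the individual pieces. This DNF has size $2^{O(\lambda)}$ and differs from $\ell$ with probability at most $\exp(-2^\lambda)$. The learner reads $2^{O(\lambda)}$ examples, so with probability $1-o(1)$ it sees no discrepancy. With accuracy and confidence parameters $1/50$, it thus outputs, with probability $0.98-o(1)$, a hypothesis that predicts $\ell$ with accuracy at least $0.97$. In the scattered case every hypothesis has accuracy $1/2$. A constant number of fresh examples separates the cases with probability $0.99$. ■

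## 3. Main Result: One-Sided Improper Learning of Conjunctions Solves Parity Problems at Every Constant Noise Rate

**Theorem 7 (Hardness of Abducing Conjunctions From Noisy Parities)** *Suppose conjunctions can be improperly abduced efficiently, or DNF can be improperly PAC-learned in polynomial time. Let $C$ be the constant of Lemma 6. For a constant $\eta<1/2$, let $L$ be the least odd positive integer such that*

$$\eta_L:=\Pr[\mathrm{Bin}(L,\eta)>L/2]\le\frac1{16C}.$$

*Then there is a constant $c$, depending only on $C$ and $L$, such that at noise rate $\eta$:*

(i) *LPN is solvable in time $2^{\tilde O(m^{2L/(2L+1)})}$;*

(ii) *noisy $k$-XOR is solvable in time $2^{\tilde O(k^{2L})}n^c$;*

(iii) *the $k$-sparse parity problem is solvable in time $2^{\tilde O(k^{2L})}n^c$;*

(iv) *for some $Z=2^{\tilde O(m^{2L/(2L+1)})}$, circuits of size $2^{\tilde O(m^{2L/(2L+1)})}$ $\eta$-refute semirandom systems of $Z$ equations.*

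*In particular, under Assumption 4 neither learning problem has an efficient algorithm.*

Hoeffding's inequality gives $L=O(\log(16C)/(1-2\eta)^2)$. If $\eta\le1/(16C)$, then $L=1$ and the exponent in (i) is $2/3$. The algorithms in (i)–(iii) are uniform.

### 3.1. The Reduction

Let $k\ge2$ and let $n$ be large. Set

$$U=(k+2)^L,\qquad b=8C\lceil\log U\rceil,\qquad D=(bLk+1)^{2L},\qquad G=8CL,$$

$$w=\left\lceil\max\left\{48CD\log(CD),\ \frac{2\log n}{b}\right\}\right\rceil,\qquad d=Gw,\qquad V=w\,(2^{b+1}U)^2,\qquad \lambda=4Lbw.$$

These choices give

$$bd=2C\lambda,\qquad 8L\log n\le\lambda\le 8L\log n+4Lb\bigl(1+48CD\log(CD)\bigr). \tag{2}$$

For constant $C$ and $L$, therefore, $\lambda=O(\log n)+\tilde O(k^{2L})$.

**Batches.** One example for the learner will encode an array of parity samples. A *cell* of the array is a triple $(t,j,r)$ consisting of a *row* $t\in[d]$, a *layer* $j\in\{0,\dots,b-1\}$ and a *copy* $r\in[L]$. A *batch* consists of:

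- a pointer tuple $p_{j,r}\in[n]^k$ for each layer and copy, shared by all rows;
- a table $x_{t,j,r}\in\{0,1\}^n$ for each cell;
- a bit $y_{t,j,r}$ for each cell.

Write the majority function on $L$ bits as a multilinear polynomial over $\mathbb F_2$. Let $P$ be the same polynomial over $\mathbb Z$, with coefficients in $\{0,1\}$. For every integer vector $v$,

$$P(v)\equiv\mathrm{Maj}(v\bmod 2)\pmod 2.$$

The constant term of $P$ is zero. Hence $0\le P(v)<\prod_r(1+v_r)\le U$ for $v\in\{0,\dots,k+1\}^L$. Define the integers

$$u_{t,j}=P\Bigl(\bigl(y_{t,j,r}+\sigma(p_{j,r},x_{t,j,r})\bigr)_{r\in[L]}\Bigr),\qquad W_{t,j}=\sum_{j'<j}2^{j'}u_{t,j'},\qquad W_t=W_{t,b}.$$

Then $0\le W_t<2^bU$. Call the batch *divisible* if $2^b$ divides $W_t$ for every row $t$. The *carry bit* into layer $j$ is

$$\kappa_{t,j}=\lfloor W_{t,j}/2^j\rfloor\bmod 2.$$

It depends only on the layers strictly below $j$.

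**Certificates.** Partition the rows into $G$ *groups* of $w$ rows each. A *position* is a triple $\pi=(j,r,i)$ with $i\in[k]$, so there are $bLk$ positions. Let $p_\pi$ be the $i$th entry of $p_{j,r}$, and put $\xi_{t,\pi}=x_{t,j,r}[p_\pi]$.

Fix the bits $y_t$ of row $t$ and an integer $g_t\in\{0,\dots,U-1\}$. Then $W_t$ is a polynomial of degree at most $L$ in the bits $\xi_{t,\pi}$. Expanding formally and using $\xi^2=\xi$ gives

$$(W_t-2^bg_t)^2=\sum_{|J|\le2L}\gamma_J(y_t,g_t)\prod_{\pi\in J}\xi_{t,\pi}.$$

Here $J$ ranges over at most $D$ sets of positions, and the integer coefficient $\gamma_J$ depends only on $y_t$ and $g_t$. The coefficients of $W_t$ are nonnegative, and their sum is its value at the all-ones point, which is less than $2^bU$. It follows that $|\gamma_J|\le(2^{b+1}U)^2$.

For each group $B$, define

$$Q_{B,J}=\sum_{t\in B}\gamma_J(y_t,g_t)\prod_{\pi\in J}\xi_{t,\pi}.$$

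We have

$$|Q_{B,J}|\le V,\qquad \sum_JQ_{B,J}=\sum_{t\in B}(W_t-2^bg_t)^2. \tag{3}$$

Apart from the tables, $Q_{B,J}$ depends only on the at most $2L$ pointers $p_J=(p_\pi)_{\pi\in J}$ and on the restrictions $y_B,g_B$ to the rows of $B$.

A *certificate* consists of integers $g_t\in\{0,\dots,U-1\}$ and $q_{B,J}\in[-V,V]$ such that $\sum_Jq_{B,J}=0$ for every $B$. Let $\mathcal C$ be the set of certificates, which does not depend on the batch. A certificate is *correct* for a batch if $Q_{B,J}=q_{B,J}$ for all $B$ and $J$.

**Encoding.** The attribute vector $z$ is computed from the visible part of the batch, the bits $y$ and a certificate.

- *Hidden pointers.* There is an attribute for each $(B,J,v)$ with $v\in[n]^J$. It equals 1 exactly when $Q_{B,J}$, evaluated with $v$ in place of $p_J$, equals $q_{B,J}$.
- *Hidden tables.* There is an attribute for each $(B,J,v,y',g',q')$, where $(v,y',g',q')$ ranges over all possible values of $(p_J,y_B,g_B,q_{B,J})$. It equals 0 exactly when these are the actual values.

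**Sources.** Each hidden object of the batch is the secret of one *source*, and stays fixed from example to example.

With hidden pointers, the sources are the pairs $(j,r)$. Each owns $d$ cells, and the visible tables are drawn independently for all cells. With hidden tables, each cell is its own source, and the visible tuples $p_{j,r}$ are drawn independently for all $(j,r)$.

Number the sources $1,\dots,H$ in order of nondecreasing layer. Thus $H=bL$ or $H=bLd$. Algorithm 1 defines distributions $E_0,\dots,E_H$.

> **Algorithm 1:** Drawing one example from $E_\nu$.
>
> **Input:** $\nu\in\{0,\dots,H\}$ and secrets for sources $1,\dots,\nu$.
>
> 1. Draw a fair bit $\ell$ and the visible part of a batch. Set all $y_{t,j,r}$ to independent fair bits.
> 2. If $\ell=1$, go through sources $1,\dots,\nu$ in order. For each cell $(t,j,r)$ of the current source, draw $e_{t,j,r}\sim\mathrm{Bernoulli}(\eta)$, form the noisy label $\tilde y=(\sigma(p_{j,r},x_{t,j,r})+e_{t,j,r})\bmod 2$, and set $y_{t,j,r}=\tilde y\oplus\kappa_{t,j}$.
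> 3. Draw a uniform certificate from $\mathcal C$, compute the encoding $z$, and **return** $(z,\ell)$.

### 3.2. Correctness of The Reduction

**Lemma 8** *The encoding has at most $2^\lambda$ attributes. After padding it with constants to exactly $2^\lambda$ attributes:*

(i) *$\mathcal T$ accepts $E_0$ with probability at most $0.1$;*

(ii) *for every choice of secrets, $\mathcal T$ accepts $E_H$ with probability at least $0.89$.*

*With hidden pointers, both statements remain true if each source has its own joint distribution of a table and a noise bit, provided that cells are independent and every noise bit has mean at most $\eta$.*

We show in turn that a conjunction checks certificates, that divisibility separates the two labels, and that there are few certificates and attributes.

**Claim 9** *A batch has a correct certificate if and only if it is divisible. Moreover, there is a conjunction $h^*$, depending only on the secrets, such that $h^*(z)=1$ exactly when the encoded certificate is correct.*

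**Proof** If a certificate is correct, (3) gives $\sum_{t\in B}(W_t-2^bg_t)^2=0$ for each group $B$. So $W_t=2^bg_t$ for every $t$. Conversely, for a divisible batch take $g_t=W_t/2^b$ and $q_{B,J}=Q_{B,J}$. By (3) this is a certificate, and it is correct.

With hidden pointers, let $h^*$ be the conjunction of the attributes $(B,J,p_J)$ over all $B$ and $J$. It tests exactly the required equations.

With hidden tables, call an attribute $(B,J,v,y',g',q')$ *wrong* if $Q_{B,J}$, computed from $v,y',g'$ and the secret tables, differs from $q'$. Let $h^*$ be the conjunction of all wrong attributes. For each $(B,J)$ exactly one attribute of $z$ is zero, and that attribute is wrong exactly when $Q_{B,J}\ne q_{B,J}$. ■

**Claim 10** *In $E_H$, the batch is divisible with probability $2^{-bd}$ given $\ell=0$, and with probability at least $2^{-\lambda/4}$ given $\ell=1$.*

**Proof** We have $W_{t,0}=0$ and $W_{t,j+1}=W_{t,j}+2^ju_{t,j}$. If $2^j$ divides $W_{t,j}$, then $2^{j+1}$ divides $W_{t,j+1}$ exactly when $u_{t,j}\equiv\kappa_{t,j}\pmod2$. Also $W_t\equiv W_{t,j}\pmod{2^j}$. Thus the batch is divisible if and only if

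$$u_{t,j}\equiv\kappa_{t,j}\pmod2\quad\text{for all }t,j. \tag{4}$$

Suppose $\ell=0$, and fix all pointers and tables. Since $L$ is odd, majority is balanced. So, conditioned on the layers below $j$, the bits $u_{t,j}\bmod2$ for $t\in[d]$ are independent and fair, while the carries $\kappa_{t,j}$ are fixed. Hence (4) has probability $2^{-bd}$.

Suppose $\ell=1$. Then

$$y_{t,j,r}+\sigma(p_{j,r},x_{t,j,r})\equiv\kappa_{t,j}+e_{t,j,r}\pmod2.$$

Complementing all inputs of majority complements its output, so

$$u_{t,j}\equiv\kappa_{t,j}+\mathrm{Maj}(e_{t,j,1},\dots,e_{t,j,L})\pmod2.$$

These $bd$ majorities are independent, and each equals 1 with probability at most $\eta_L$. Using $1-\theta\ge4^{-\theta}$ on $[0,1/2]$, we find that (4) has probability at least

$$(1-\eta_L)^{bd}\ge2^{-2\eta_Lbd}=2^{-4C\eta_L\lambda}\ge2^{-\lambda/4}.\qquad■$$

**Claim 11** *There are at most $2^{\lambda/2}$ certificates and at most $2^\lambda$ attributes.*

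**Proof** Since $b\ge8$ and $\log U\le b/8$,

$$\log(2V+1)\le4+\log w+2b+2\log U\le3b+\log w.$$

Put $A=CD\ge2$. We have $w\ge48A\log A$ and $\log(48A\log A)\le8\log A$. The function $w/\log w$ is increasing in this range, so $w/\log w\ge6A$. Consequently $24Ab\le bw/2$ and $8A\log w\le bw/2$, which gives

$$GD\log(2V+1)\le 8LA(3b+\log w)\le Lbw=\lambda/4. \tag{5}$$

Also $d\log U=(2C\lambda/b)\log U\le\lambda/4$. Therefore

$$|\mathcal C|\le U^d(2V+1)^{GD}\le2^{\lambda/2}.$$

In either encoding, the number of attributes is at most

$$\bigl(GD(2V+1)\bigr)\cdot n^{2L}\cdot2^{Lbw}\cdot U^w.$$

Each of the four factors is at most $2^{\lambda/4}$. For the first, use $GD(2V+1)\le(2V+1)^{GD}$ and (5). For the second, use (2). The last two follow from $\lambda=4Lbw$ and $\log U\le b$. ■

**Proof of Lemma 8** In $E_0$ the label plays no part in generating $z$. So $E_0$ is scattered, which proves (i).

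Let $E'$ be obtained from $E_H$ by keeping the label fair and conditioning the label-0 batches on not being divisible. By Claim 9, $h^*$ has no false positives under $E'$. The certificate is independent of the batch, so the three claims give

$$\Pr_{E'}[h^*(z)=1]\ge\tfrac12\cdot2^{-\lambda/4}\cdot2^{-\lambda/2}\ge2^{-\lambda}.$$

Thus $E'$ is $2^{-\lambda}$-explainable, and $\mathcal T$ accepts it with probability at least $0.9$.

By Claim 10, the statistical distance between $E'$ and $E_H$ is at most $2^{-bd}=2^{-2C\lambda}$. Since $\mathcal T$ reads at most $2^{C\lambda}$ examples, its acceptance probability changes by at most $2^{-C\lambda}\le0.01$. This proves (ii).

The argument used nothing about the distribution of the tables. Of the noise bits, it used only their mutual independence and the upper bound $\eta$ on their means. This gives the last assertion. ■

### 3.3. Proof of The Main Theorem

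**Proof of Theorem 7, parts (i)–(iii).** A *random secret* will mean a uniform vector for LPN and noisy $k$-XOR, and a uniform vector of weight $k$ for sparse parity.

We can turn a planted oracle with any fixed secret into one with a random secret. For LPN and noisy $k$-XOR, choose a uniform secret and add its noiseless labels to those of the oracle. For sparse parity, apply one uniformly random permutation to the coordinates of all samples. Each transformation takes the null oracle to itself.

> **Algorithm 2:** One trial against an oracle $\mathcal O$.
>
> 1. Randomize the secret of $\mathcal O$ as above.
> 2. Choose $\nu\in[H]$ uniformly, and choose independent random secrets for sources $1,\dots,\nu-1$.
> 3. Run $\mathcal T$ on examples generated by Algorithm 1 with parameter $\nu$. Take the visible arguments and noisy labels $\tilde y$ of source $\nu$ from fresh samples of $\mathcal O$. Take all remaining visible arguments from further samples of $\mathcal O$, discarding their labels.
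> 4. **Return** the answer of $\mathcal T$.

The trial does not need the secret of source $\nu$. The carries used by sources $1,\dots,\nu$ depend only on layers below that of source $\nu$, and the trial has chosen all secrets in those layers. The encoding uses no secrets. With hidden tables, earlier sources may share the pointer tuple supplied by $\mathcal O$, and we compute their labels from their known tables.

Let $\rho_\nu$ be the probability that $\mathcal T$ accepts $E_\nu$ with independent random secrets. If $\mathcal O$ is planted, the trial supplies exactly this distribution. If $\mathcal O$ is null, each $\tilde y\oplus\kappa_{t,j}$ in source $\nu$ is a fresh fair bit, so the trial supplies exactly $E_{\nu-1}$. By Lemma 8, the acceptance probabilities in the two cases differ by

$$\frac1H\sum_{\nu=1}^H(\rho_\nu-\rho_{\nu-1})=\frac{\rho_H-\rho_0}{H}\ge\frac3{4H}.$$

Now estimate the acceptance probability on $\mathcal O$, and also on the null oracle obtained by replacing its labels with fair bits. With $O(H^2\log n)$ independent trials, both estimates are accurate to within $1/(8H)$ except with probability $1/(4n)$. Declare $\mathcal O$ planted if the first exceeds the second by more than $3/(8H)$. This distinguishes the oracles for every secret, with error at most $1/(4n)$.

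For LPN and sparse parity, we recover the secret by the usual reduction from search to decision (cf. Blum et al., 1993). In every sample, replace coordinate $i$ of $a$ by a fresh fair bit. If $s_i=0$, the result is the same planted oracle. If $s_i=1$, it is the null oracle. There are at most $n$ coordinates, since $m\le n$ in (1). Testing them all recovers $s$ with probability at least $3/4$.

By Claim 11, one example can be generated in time $2^{O(\lambda)}$, even if we enumerate $\mathcal C$. Also $H$ is polynomial in $\lambda$, and $n\le2^\lambda$. The total time is therefore $2^{O(C\lambda)}$, with an absolute implied constant. By (2), this proves (ii) and (iii). For (i), use (1) with $k=\lceil m^{1/(2L+1)}\rceil$, for which

$$\lambda=O(m/k+\log k)+\tilde O(k^{2L})=\tilde O\bigl(m^{2L/(2L+1)}\bigr).\qquad■$$

With adversarial errors we can no longer generate the other sources ourselves. We supply them as advice, chosen by the minimax theorem.

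**Proof of Theorem 7, part (iv).** Use hidden pointers with the parameters of part (i). The number $Z$ is fixed at the end of the proof.

A *solved list* is a system of $Z$ equations together with an assignment that violates at most an $\eta$ fraction of them. It acts as a source by returning uniformly chosen equations, with replacement. Its assignment is the secret, and its right-hand sides are the noisy labels. A *bare list* consists of $Z$ left-hand sides. It returns a uniformly chosen one with a fresh fair label.

Let $\alpha$ specify solved lists for sources $1,\dots,\nu$, and let $\beta$ specify bare lists for the remaining sources. Write $F_\nu(\alpha,\beta)$ for the probability that $\mathcal T$ accepts the resulting distribution $E_\nu$. Regard $F_\nu$ as a finite zero-sum game in which $\alpha$ minimizes and $\beta$ maximizes, and let $\tau_\nu$ be its value in mixed strategies.

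By the last assertion of Lemma 8, $\tau_0\le0.1$ and $\tau_H\ge0.89$. Fix $\nu$ such that

$$\tau_\nu-\tau_{\nu-1}\ge\Delta:=\frac3{4H}.$$

Draw $\alpha$ from an optimal minimizing strategy in game $\nu-1$. Independently, draw $\beta$ from an optimal maximizing strategy in game $\nu$. Together they specify every source except $\nu$. A trial on an input system $I$ uses $I$ as source $\nu$ and runs $\mathcal T$. As before, it needs no assignment for $I$. The optimality of the strategies gives two guarantees.

- If some assignment violates at most an $\eta$ fraction of $I$, then $I$ extends to a solved list. The trial accepts with probability at least $\tau_\nu$.
- If a bare list is used in place of $I$, the trial accepts with probability at most $\tau_{\nu-1}$.

There are at most $2^{(m+1)Z+1}$ systems and bare lists in total. By Hoeffding's inequality and a union bound, there is a multiset of $O(mZ/\Delta^2)$ pairs $(\alpha,\beta)$ whose uniform distribution preserves all these acceptance probabilities to within $\Delta/8$. Hardwire this multiset into the circuit, along with a threshold within $\Delta/8$ of $(\tau_\nu+\tau_{\nu-1})/2$. The average of $O(\Delta^{-2}\log m)$ independent trials then separates the two cases with error at most $1/(2m)$.

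These trials draw at most $S=2^{O(\lambda)}$ equations from $I$, where $S$ does not depend on $Z$. Put $Z=mS^2$. The probability that some index is drawn twice is at most $S^2/(2Z)=1/(2m)$. Unless this happens, a system with uniformly random right-hand sides behaves exactly like its bare list. Both requirements of Definition 3 follow, and the circuit has size $2^{O(\lambda)}$. ■

The calculations in Sections 3.1 and 3.2, apart from the asymptotic estimate after (2), do not require $C$ to be constant. Letting it grow gives an explicit superpolynomial lower bound. At noise rate $m^{-1/10}$, guessing a noise-free set of equations solves LPN in time $2^{O(m^{9/10})}$. The next statement assumes that this power of $m$ is optimal.

**Corollary 12** *Suppose LPN with noise rate $m^{-1/10}$ has no $2^{O(m^\beta)}$-time algorithm for any $\beta<9/10$. Then for every $\alpha<1/8$, conjunctions cannot be abduced with $\epsilon=1/4$, $\delta=1/20$ and*

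$$T=(N/\mu)^{O(\log^\alpha(N/\mu))}.$$

**Proof** We may take $\alpha\ge0$. Given such a learner, the proof of Lemma 6 yields a test $\mathcal T$ with running time $2^{O(\lambda^{1+\alpha})}$. Since $\alpha<1/8$, we can choose $0<\theta<1/10$ with $\alpha(2+4\theta)/3<\theta$. Set

$$L=1,\qquad C=\lceil m^\theta\rceil,\qquad k=\lceil m^{(1-4\theta)/3}\rceil.$$

By (1) and (2),

$$\lambda=O(m/k)+\tilde O(C^4k^2)=\tilde O\bigl(m^{(2+4\theta)/3}\bigr).$$

For large $m$, the test runs in time at most $2^{C\lambda}$, and the noise rate is at most $1/(16C)$. The proof of Theorem 7(i) therefore solves LPN in time

$$2^{O(C\lambda)}=2^{\tilde O(m^{(2+7\theta)/3})}.$$

Since $(2+7\theta)/3<9/10$, this contradicts the assumption. ■

## 4. Directions For Future Work

The exponent $2/3$ at low noise comes from guessing one value for each pair of pointers. Can it be lowered to $1/2$, matching the threshold that Vardi obtains for LWE? At higher noise rates our exponents depend on the degree $L$ of the majority polynomial, and so on $\eta$. Removing this dependence would extend the result to all planted CSPs, however faint the planting.

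Our LPN algorithm uses many samples. It would be interesting to base hardness on LPN with only polynomially many, and to remove the advice from Theorem 7(iv). The question of average-case NP-hardness raised by Durgin and Juba remains open.
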